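\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Properly Learning Poisson Binomial Distributions\\ with Polylogarithmic Fitting Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a Poisson binomial distribution (PBD), the law of a sum of $n$ independent Bernoulli variables, can be fitted to a histogram in time polylogarithmic in $1/\eps$, where $\eps$ is the error in total variation distance. Diakonikolas, Kane and Stewart gave a proper learner whose fitting step takes time $(1/\eps)^{O(\log\log(1/\eps))}$, and conjectured that $\poly(1/\eps)$ is possible. Our fitting step is deterministic and exponentially faster than the conjectured bound.

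The resulting learner makes one pass over $O(\eps^{-2}\sqrt{\log(1/\eps)}\log\log(1/\eps))$ samples, spends constant time on each, and needs only $\polylog(1/\eps)$ further time and memory. A variant uses the optimal $O(\eps^{-2}\sqrt{\log(1/\eps)})$ samples, runs in linear time and polylogarithmic memory, and has error $O(\opt)+\eps$ on an arbitrary distribution at distance $\opt$ from the class. Given noisy values of the distribution function in place of samples, the whole algorithm runs in time $\polylog(n/\eps)$.

Our main tool is a pivoting method for systems of interval constraints whose Jacobian is totally positive. Its running time is polynomial in the number of constraints, the number of bits of precision, and the logarithm of the number of variables. It finds the multiplicities of the parameters by bisection, with no enumeration.
\end{abstract}

\section{Introduction}

A Poisson binomial distribution (PBD) describes the number of successes in independent trials whose success probabilities may differ. These distributions occur throughout probability and statistics; see \cite{TT19} for a survey. In computer science, they are a basic example of a family with arbitrarily many parameters that can be learned from a number of samples depending only on the accuracy \cite{DDS15}.

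The statistical side of this problem is settled: $\Theta(\eps^{-2}\sqrt{\log(1/\eps)})$ samples are necessary and sufficient for error $\eps$ \cite{DKS16a}. It is harder to produce a hypothesis that is itself a PBD. The class is not convex, and its $\eps$-covers have size $(1/\eps)^{\Omega(\log(1/\eps))}$ \cite{DKS16a}. In this paper we ask how much computation it really takes to pass from data to Bernoulli parameters.

\medskip\noindent{\bf Distribution Learning.}
A learner receives independent samples from an unknown distribution. With probability at least $9/10$, it must output a hypothesis within total variation distance $\eps$. It is \emph{proper} if the hypothesis lies in the class being learned. If the unknown distribution is at distance $\opt$ from the class, a \emph{robust} learner must achieve error $O(\opt)+\eps$ without knowing $\opt$.

\medskip\noindent{\bf Discussion.}
The proper learner of \cite{DKS16b} first reduces its samples to $O(\log(1/\eps))$ averages and then fits a PBD to them. The first step cannot be faster than reading the samples. The second step has an input and an output of $\polylog(n/\eps)$ bits, so even a $\poly(1/\eps)$ algorithm for it can take exponential time in the number of bits of precision. We give an algorithm for this step that is polynomial in the size of its input.

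\subsection{Preliminaries.}
Let $[n]=\{0,\dots,n\}$. For a sequence $f$ on $\Z$, write $f(I)=\sum_{t\in I}f(t)$ and $\widehat f(z)=\sum_t f(t)z^t$. Products of sequences are convolutions, and $w$ is the sequence with $\widehat w(z)=z-1$. The \emph{$n$-PBD} with parameters $p\in[0,1]^n$ is then $\p_p=\prod_{i=1}^n(1+p_iw)$. We put $\dtv(\p,\q)=\frac12\|\p-\q\|_1$ and $\Delta(x_1,\dots,x_r)=\prod_{k<l}(x_l-x_k)$.

Parameter vectors are stored as lists of values with multiplicities. We count arithmetic operations on words of $O(\log(n/\eps))$ bits. We assume that $\eps$ is below a small constant and set $L=\lceil\ln(1/\eps)\rceil$.

We use the following facts about a PBD $\p$ with mean $\mu$ and variance $\sigma^2$.
\begin{enumerate}
\item[(P1)] $\Pr_{X\sim\p}[|X-\mu|\ge t]\le2\exp(-t^2/(2\sigma^2+t))$, by Bernstein's inequality.
\item[(P2)] $|\widehat\p(e^{i\theta})|\le\exp(-2\sigma^2\theta^2/\pi^2)$ for $|\theta|\le\pi$, as one checks on each factor. Hence $\max_t\p(t)=O(1/(\sigma+1))$.
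\item[(P3)] $\p$ is within total variation distance $O(1/\sigma)$ of $N(\mu,\sigma^2)$ rounded to the nearest integer \cite[Theorem~7.1]{CGS11}.
\item[(P4)] The mass of an interval can be computed to $b$ bits in time polynomial in $b$ and the length of the input. Indeed, as in \cite{DKS16a}, by (P1) we may work modulo an integer of order $b+\sigma\sqrt b$. By (P2) only $O(b)$ Fourier coefficients matter, and each contributes a geometric series. The same applies to Poisson distributions.
\end{enumerate}

\subsection{Our Results and Comparison to Prior Work.}
Our main result is the following.

\begin{theorem}[Proper Learning of PBDs]\label{thm:learn}
For all $n\ge1$ and $\eps>0$, there are algorithms that make one pass over $N$ samples from a distribution $\mathbf D$ on $[n]$, use $\polylog(1/\eps)$ words of memory, and output an $n$-PBD $\q$, with the following guarantees.
\begin{enumerate}
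\item[(i)] The first has $N=O(\eps^{-2}\sqrt{\log(1/\eps)}\log\log(1/\eps))$. It spends $O(1)$ time on each sample and $\polylog(1/\eps)$ time on everything else. If $\mathbf D$ is an $n$-PBD, then $\dtv(\mathbf D,\q)\le\eps$ with probability at least $9/10$.
\item[(ii)] The second has $N=O(\eps^{-2}\sqrt{\log(1/\eps)})$ and total running time $O(N)$. For every $\mathbf D$, with probability at least $9/10$,
\[\dtv(\mathbf D,\q)\le O(\opt)+\eps,\qquad\text{where }\opt=\min_{p\in[0,1]^n}\dtv(\mathbf D,\p_p).\]
\end{enumerate}
\end{theorem}

Daskalakis, Diakonikolas and Servedio \cite{DDS15} gave the first proper learner, with running time $(1/\eps)^{O(\log^2(1/\eps))}$. Diakonikolas, Kane and Stewart reduced this to $(1/\eps)^{O(\log(1/\eps))}$ in \cite{DKS16a}, and to $(1/\eps)^{O(\log\log(1/\eps))}$, with $O(\eps^{-2}\log^2(1/\eps))$ samples, in \cite{DKS16b}. The last is the best published bound that we know. In terms of $L$, its fitting time is $2^{O(L\log L)}$, the bound conjectured there is $2^{O(L)}$, and part (i) gives $L^{O(1)}$. In part (ii), the sample size and the running time are both optimal up to constant factors for $n=\Omega(L)$, even among non-proper learners with $\opt=0$ \cite[Theorem~1.2]{DKS16a}.

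When there are no samples to read, the exponential gain applies to the total running time.

\begin{theorem}[Fitting from a Noisy Distribution Function]\label{thm:oracle}
There is a constant $c>0$ and a deterministic algorithm with the following guarantee. Let $\p$ be an $n$-PBD, and suppose that an oracle returns $\p([t])$, for any $t$, with adversarial error at most $c\eps/\log(1/\eps)$. The algorithm makes $O(\log(n/\eps))$ queries, runs in time $O(\log n)+\polylog(1/\eps)$, and outputs an $n$-PBD $\q$ with $\dtv(\p,\q)\le\eps$.
\end{theorem}

Both theorems rest on a general result, Theorem~\ref{thm:box}. Informally, $d$ interval constraints on a symmetric map $F:(0,1)^n\to\R^d$ can be solved to $b$ bits in time $\poly(d,b,\log n)$, provided that the Jacobian of $F$ is totally positive and does not vary too quickly.

\subsection{Techniques.}
We summarize the data by a histogram with $O(L)$ cells and attach an error bar to each cell. Any PBD that respects the error bars is close to the target. After a normalization, the map from the sorted parameters to the cell probabilities has a totally positive Jacobian.

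We enforce the constraints one at a time. To do so, we move blocks of parameters in alternating directions, at velocities that keep the currently tight constraints fixed. We pivot when another constraint becomes tight or when two groups of parameters meet. Total positivity determines the sign of every velocity, and this lets us choose a pivot rule that is monotone. The tight constraints move only towards the constraint being enforced, and between occasional resets the block boundaries move only to the left. The number of pivots is therefore polynomial.

To obtain a logarithmic dependence on $n$, we tie the parameters together in a few groups. If the procedure gets stuck, a count of sign changes yields at most $d$ groups, one of which contains two different parameters of the target. We halve these groups and start again. The target may be assumed to have $O(L)$ distinct parameters \cite{DKS16b}, so there are few restarts.

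When the variance is large, we do not control the variation of the Jacobian directly. In that regime we linearize around a shifted Poisson distribution. The linearized map is again totally positive, and solving it halves the error of the current hypothesis.

\subsection{Related Work.}
The closest work is \cite{DKS16b}. We use its theorem on distinct parameters, which builds on \cite{Rie12}, and we borrow its merging of tiny parameters and its expansion of the logarithm of the Fourier transform. The use of Fourier concentration comes from \cite{DKS16a}, and the binomial approximation for very large variance follows \cite{DDS15}. Charlier expansions of PBDs are classical; see \cite{Roo99}.

Arnold, Givental and Kostov \cite{Arn86,Giv87,Kos89} studied real vectors with prescribed initial power sums. At the extrema of the next power sum, every second distinct coordinate is simple, and the configurations at which our procedure gets stuck have this form. See \cite{ABDR23,LS24} for the associated combinatorics. Our exchange of constraints is modelled on the Remez algorithm \cite{Che66}, and our monotone motion on the canonical representations of Markov and Krein \cite{KS66}. The bound on restarts resembles Clarkson's analysis of linear programming \cite{Cla95}.

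\subsection{Organization.}
Section~\ref{sec:struct} treats totally positive systems. Section~\ref{sec:alg} applies them to PBDs and proves Theorems~\ref{thm:learn} and~\ref{thm:oracle}. Section~\ref{sec:concl} lists open problems. The analytic estimates are proved in the appendix.

\section{Main Structural Result}\label{sec:struct}

Let $\Omega_n=\{p:0<p_1\le\dots\le p_n<1\}$. Call a smooth symmetric map $F:(0,1)^n\to\R^d$ \emph{totally positive} if, for all rows $j_1<\dots<j_r$ and columns $i_1<\dots<i_r$,
\begin{equation}\label{eq:tp}
\det\big[\partial F_{j_k}/\partial p_{i_l}\big]_{k,l=1}^r=S(p)\,\Delta(p_{i_1},\dots,p_{i_r}),
\end{equation}
where $S$ is a positive function that depends on the rows and columns. In particular, all minors of the Jacobian are nonnegative on $\Omega_n$.

Call $F$ \emph{$K$-regular at $p$} if $F$ and all the functions $S$ extend analytically to the polydisc
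\[\{z\in\C^n:|z_i-p_i|\le\min(p_i,1-p_i)/K\text{ for all }i\}\]
and the following hold there. First, $S(p)\ge2^{-K}$ and $|S(z)/S(p)-1|\le1/10$. Second, $F$ and its first partial derivatives are bounded by $2^K$, and each can be computed to $b$ bits in time polynomial in $K$, $b$ and the description length of $z$.

For a box $B=\prod_jB_j\subset\R^d$, let $B^\eta$ be the box obtained by extending each interval by $\eta$ at both ends.

\begin{theorem}\label{thm:box}
Let $F$ be totally positive, $0<\eta\le1/(8n)$ and $K\ge d+\log_2(n/\eta)$. Let $B\subseteq B_\circ$ be boxes, and let $p^\circ,p^*\in[0,1]^n$ be sorted vectors with at most $K$ distinct entries each. Suppose that:
\begin{enumerate}
\item[(a)] $F$ is $K$-regular at every $p\in\Omega_n\cap[\eta/2,1-\eta/2]^n$ with $F(p)\in B_\circ^{2\eta}$.
\item[(b)] $F(p)\in B_\circ$ for every $p\in\Omega_n$ with $\|p-p^\circ\|_\infty\le2n\eta$.
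\item[(c)] $F(p)\in B$ for every $p\in\Omega_n$ with $\|p-p^*\|_\infty\le2n\eta$.
\end{enumerate}
Given $\eta,B,B_\circ,p^\circ$ in terms of $K$-bit rationals, but not $p^*$, a deterministic algorithm finds $q\in\Omega_n$ with $F(q)\in B^{2\eta}$ in time $\poly(K)$.
\end{theorem}

To pass from the Jacobian to a global statement, we need a classical result.

\begin{theorem}[Gale and Nikaid\^o \cite{GN65}; see also \cite{MR73}]\label{thm:gn}
Let $G:[0,1]^r\to\R^r$ be differentiable, and suppose that all principal minors of its Jacobian are positive everywhere. If $x\ge y$ and $G(x)\le G(y)$ coordinatewise, then $x=y$.
\end{theorem}

It implies that an alternating pattern in the values of $F$ must come from the same pattern in the parameters.

\begin{lemma}\label{lem:alt}
Let $F$ be totally positive, let $p,q\in\Omega_n$, and let $\tau_1,\dots,\tau_r\in\{\pm1\}$ alternate. Suppose that $j_1<\dots<j_r$ satisfy $\tau_l(F_{j_l}(q)-F_{j_l}(p))>0$ for all $l$. Then there are $i_1<\dots<i_r$ with $\tau_l(q_{i_l}-p_{i_l})>0$ for all $l$.
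\end{lemma}

\begin{proof}
Put $\delta=q-p$, choose $i_1,i_2,\dots$ greedily from the left, and suppose that fewer than $r$ are found. Cut $\{1,\dots,n\}$ just before each chosen index. This gives consecutive intervals $U_1,\dots,U_r$ with $\tau_l\delta_i\le0$ on $U_l$. Only $U_1$ and some final intervals can be empty.

For $x\in[0,1]^r$, let $p(x)_i=p_i+x_l\delta_i$ for $i\in U_l$. This vector is sorted within each $U_l$. At a boundary between $i$ and $i+1$ there are two cases. If $\delta_i\le0\le\delta_{i+1}$, then $p(x)_i\le p_i\le p_{i+1}\le p(x)_{i+1}$. If $\delta_i\ge0\ge\delta_{i+1}$, the same holds with $q_i,q_{i+1}$ in the middle. So $p(x)\in\Omega_n$.

The Jacobian of $x\mapsto(-\tau_lF_{j_l}(p(x)))_l$ has entries
\[\tau_l\tau_k\sum_{i\in U_k}|\delta_i|\,\partial F_{j_l}/\partial p_i .\]
By multilinearity its principal minors are nonnegative. Hence, for every $\alpha>0$, Theorem~\ref{thm:gn} applies to $G_l(x)=-\tau_lF_{j_l}(p(x))+\alpha x_l$. For small $\alpha$ the hypothesis gives $G(1,\dots,1)\le G(0,\dots,0)$, a contradiction.
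\end{proof}

\noindent{\bf The procedure {\tt Sweep}.}
We first describe the procedure in exact arithmetic. Its input includes a partition of $\{1,\dots,n\}$ into $g$ consecutive intervals, called \emph{groups}, on each of which $p^\circ$ is constant. We add fixed coordinates $p_0=0$ and $p_{n+1}=1$, forming groups $0$ and $g+1$. For $0\le k\le g$, \emph{gap $k$} is the jump of the vector from group $k$ to group $k+1$. For a sorted $x\in[0,1]^n$ define
\[\widetilde x_i=(1-2(g+1)\eta)\,x_i+2\eta k\qquad\text{for $i$ in group $k$}.\]
Then $\widetilde x\in\Omega_n$, all its gaps are at least $2\eta$, and $\|\widetilde x-x\|_\infty\le2n\eta$.

The procedure starts at $p=\widetilde{p^\circ}$. It keeps $p$ constant on groups and keeps every gap at least $\eta$. A gap equal to $\eta$ is \emph{closed}. It also keeps $F(p)$ in a box $B'\supseteq B^\eta$, initially $B_\circ^\eta$. In stage $j=1,\dots,d$ it moves $p$ until $F_j(p)\in B^\eta_j$, and then shrinks $B'_j$ to $B^\eta_j$.

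During stage $j$ it maintains an \emph{active set} $J=\{j_1<\dots<j_r\}\ni j$, with alternating signs $\tau_1,\dots,\tau_r$. Initially $J=\{j\}$. The sign of $j$ is the direction in which $F_j$ must move. For $j_l\ne j$, the value $F_{j_l}(p)$ is the lower endpoint of $B'_{j_l}$ if $\tau_l=+1$, and the upper endpoint if $\tau_l=-1$. By (c), this implies
\begin{equation}\label{eq:inward}
\tau_l\big(F_{j_l}(\widetilde{p^*})-F_{j_l}(p)\big)\ge\eta\qquad(1\le l\le r).
\end{equation}

It also maintains \emph{markers} at gaps $b_0<\dots<b_r$. \emph{Block $l$} consists of groups $b_{l-1}+1,\dots,b_l$. The markers satisfy three invariants:
\begin{enumerate}
\item[(M1)] Every unmarked gap to the right of $b_0$ is closed.
\item[(M2)] Every block $l$ with $\tau_l=+1$ is a single group.
\item[(M3)] If $\tau_r=-1$, then $b_r=g$.
\end{enumerate}
At the start of a stage, and whenever $r$ increases, the markers are \emph{reset} to the last $r+1$ gaps. The invariants then hold trivially. If $r>g$, the procedure fails.

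Let $A$ be the $d\times r$ matrix whose $(k,l)$ entry is the sum of $\partial F_k/\partial p_i$ over $i$ in block $l$. All its minors are positive, by (\ref{eq:tp}) and multilinearity. Let $A_l$ be its minor with rows $J\setminus\{j\}$ and with column $l$ omitted, where an empty minor is $1$. We translate block $l$ with velocity $\tau_lA_l$ and leave all other groups fixed. By Laplace expansion, the derivative of $F_k$ is $\tau_1$ times the determinant formed by row $k$ of $A$ followed by the rows $J\setminus\{j\}$. Therefore:
\begin{itemize}
\item $F_k$ is constant for $k\in J\setminus\{j\}$, and $F_j$ moves in the required direction.
\item For $k\notin J$, the direction of $F_k$ is the sign of the first element of $J$ met on the way from $k$ to $j$.
\item With $\tau_0=-\tau_1$, gap $b_l$ shrinks if $\tau_l=+1$ and grows if $\tau_l=-1$. Unmarked gaps are constant.
\end{itemize}
The motion continues until one of the following events occurs, possibly immediately. Ties are broken arbitrarily.
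\begin{enumerate}
\item[(E1)] $F_j$ reaches $B_j^\eta$. The stage ends.
\item[(E2)] For some $k\notin J$, $F_k$ reaches the endpoint of $B'_k$ towards which it moves. Add $k$ to $J$, with the sign opposite to its motion. If $J$ has elements beyond $k$, as seen from $j$, delete the nearest one; the sequence of signs is then unchanged. Otherwise $r$ has increased, the signs still alternate, and the markers are reset.
\item[(E3)] A shrinking gap $b_l$ is closed. Take the longest run of markers at consecutive gaps that ends with $b_l$, and move each of them one gap to the left. If the run includes gap $0$, the procedure fails.
\end{enumerate}
Event (E3) preserves (M1), because the gap that loses its marker is closed. It preserves (M2), because the two markers of a positive block move together or not at all; note that $\tau_{l+1}=-1$ if $l<r$. It preserves (M3), because $b_r$ moves only if $\tau_r=+1$.

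\begin{lemma}\label{lem:events}
{\tt Sweep} encounters $O(d^3g)$ events.
\end{lemma}

\begin{proof}
In stage $j$, the set $J$ grows at most $d$ times. Every other event (E2) moves an element of $J$ strictly towards $j$, which can happen at most $d^2$ times. Between two resets, each event (E3) decreases $\sum_lb_l$, which is at most $(d+1)g$.
\end{proof}

The next lemma shows that a failure locates a jump of $p^*$.

\begin{lemma}\label{lem:fail}
If {\tt Sweep} fails, it can list at most $d$ groups such that $p^*$ is nonconstant on at least one of them.
\end{lemma}

\begin{proof}
Let $\delta=\widetilde{p^*}-p$, with $\delta_0=\delta_{n+1}=0$. By (\ref{eq:inward}) and Lemma~\ref{lem:alt}, there are $i_1<\dots<i_r$ with $\tau_k\delta_{i_k}>0$. The sequence $\delta$ is nondecreasing within each group and across each closed gap. It is constant on a group whenever $p^*$ is.

If the failure occurs because $r>g$, list all $g<d$ groups. Two consecutive indices $i_k,i_{k+1}$ lie in the same group, and $p^*$ is nonconstant there.

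Otherwise the failure occurs in (E3). Then $\tau_l=+1$, gap $b_l$ is closed, and blocks $1,\dots,l$ are the groups $1,\dots,l$. List all blocks that are single groups. By (M2), these include every positive block. Suppose that $\delta$ is constant on each listed group.

No two consecutive indices $i_k$ can share one of the first $l$ groups, so $i_l$ lies in group $l$ or to its right. Also $\delta_{i_l}\ge0$. (For $l=0$, take $i_0=0$.) If $l=r$, then all gaps after group $r$ are closed by (M1). This gives $0<\delta_{i_r}\le\delta_{n+1}=0$, which is impossible.

So $l<r$. We claim that $i_k$ lies to the right of block $k$ for $l<k\le r$. For $k=l+1$, this holds because $\delta$ is nondecreasing from group $l$ to the end of block $l+1$, while $\delta_{i_l}\ge0>\delta_{i_{l+1}}$. If the claim holds for $k-1$ but not for $k$, then $i_{k-1}$ and $i_k$ both lie in block $k$. If $\tau_k=+1$, this is impossible because $\delta$ is constant on the block. If $\tau_k=-1$, it is impossible because $\delta$ is nondecreasing on the block, by (M1). This proves the claim.

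Thus $i_r$ lies to the right of block $r$, and (M3) forces $\tau_r=+1$. By (M1) we again obtain $0<\delta_{i_r}\le\delta_{n+1}=0$, a contradiction.
\end{proof}

This proof needs only that closed gaps are at most $2\eta$ and that the left side of (\ref{eq:inward}) is positive. It therefore tolerates the errors in the next lemma, which is proved in Appendix~\ref{app:struct}.

\begin{lemma}\label{lem:prec}
{\tt Sweep} can be carried out in time $\poly(K,g)$ so that all its conditions on gaps and on values of $F$ hold up to an additive error of $\eta/2$.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:box}}]
Start with the partition into the runs of equal entries of $p^\circ$, and call {\tt Sweep}. If it succeeds, its final point $q$ has $F(q)\in B^{2\eta}$. If it fails, split each listed group of size at least two into two nearly equal halves, and start again.

There are at most $K$ indices $i$ with $p^*_i<p^*_{i+1}$. By Lemma~\ref{lem:fail}, each failure halves a group that contains both $i$ and $i+1$, for one such $i$. For a given $i$ this can happen at most $\lceil\log_2n\rceil$ times. So there are $O(K^2)$ failures, and $g=O(K^3)$ throughout. Lemma~\ref{lem:prec} gives the running time.
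\end{proof}

\section{Proper Learning Algorithm}\label{sec:alg}

Call integers $a,a'$ \emph{approximate quartiles} of a PBD $\p$ if
\[\p([a-1])\le0.3,\quad\p([a])\ge0.2,\quad\p([a'-1])\le0.8,\quad\p([a'])\ge0.7,\]
and put $s=a'-a+1$. By Chebyshev's inequality and (P2), every PBD within distance $1/10$ of $\p$ has mean $a+O(s)$ and satisfies $\sigma+1=\Theta(s)$.

Let $C$ be a large constant. The \emph{window} $T$ consists of the points of $[n]$ within distance $C(s\sqrt L+L)$ of $a$. Cut it into consecutive \emph{cells} $I_1,\dots,I_m$ of length
\[W=\max\{1,\lfloor s/(C^2\sqrt L)\rfloor\},\]
where the last may be shorter. Then $m=O(L)$, and $\p(T)\ge1-\eps^3$ by (P1). Put $\theta_0=C\sqrt L/s$. The following lemma says that little is lost by passing to cells. Its proof, like the other omitted proofs of this section, is in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:cells}
Suppose that $s\le1/\eps$.
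\begin{enumerate}
\item[(i)] Let $f$ be summable. If $W=1$, or if $|\widehat f(e^{i\theta})|\le\eps^{50}$ for $\theta_0\le|\theta|\le\pi$, then
$\|f\|_1\le2\sum_j|f(I_j)|+2\sum_{t\notin T}|f(t)|+\eps^3$.
\item[(ii)] Every PBD $\q$ satisfies $\dtv(\p,\q)=O\big(\sum_j|\p(I_j)-\q(I_j)|+\eps^3\big)$.
\end{enumerate}
\end{lemma}

The main result of this section fits a PBD to a histogram with error bars.

\begin{theorem}\label{thm:hist}
Let $\p$ be an $n$-PBD with known approximate quartiles and $s\le1/\eps$. Suppose that we are given $O(L)$-bit rationals $h_j,e_j\in[0,1]$ with $|\p(I_j)-h_j|\le e_j$ for all $j$ and $\sum_je_j\le\eps$. Then a deterministic algorithm finds an $n$-PBD $\q$ with $\dtv(\p,\q)=O(\eps)$ in time $L^{O(1)}$.
\end{theorem}

We use the following structural result.

\begin{theorem}[{\cite[Theorem~2]{DKS16b}}]\label{thm:dks}
For every $\alpha\in(0,1/2)$, every $n$-PBD is within total variation distance $\alpha$ of an $n$-PBD with $O(\log(1/\alpha))$ distinct parameters.
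\end{theorem}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:hist}}]
We first reduce $n$. Let $\beta=\eps^5$. Divide the parameters of $\p$ below $\beta$ into batches with sums in $[\beta,2\beta)$, and at most one batch with a smaller sum. Replace a batch of sum $x$ by one parameter $x$ and zeros. This preserves the mean and costs $O(x^2)$ in total variation, for a total of $O(\beta\sigma^2)=O(\eps^3)$. Do the same near $1$. Now only $O(\sigma^2/\beta+1)=O(\eps^{-7})$ parameters lie in $(0,1)$. The new distribution is thus supported on the known interval $[n_0,n_1]=[n]\cap[a-\eps^{-8},a+\eps^{-8}]$, and is an $(n_1-n_0)$-PBD shifted by $n_0$. Remove the shift and apply Theorem~\ref{thm:dks} with $\alpha=\eps^3$.

So we may assume that $n\le\eps^{-9}$ and that $\p=\p_{p^*}$, where $p^*$ has $O(L)$ distinct entries. We increase each $e_j$ by $\eps/m$. Then $\sum_je_j\le2\eps$, and the error bars remain valid under all perturbations of size $O(\eps^3)$, including the one just made. Fix a power of two $\eta=\Theta(\eps^{30})$. Moving every parameter by $2n\eta$ changes a PBD by at most $2n^2\eta\le\eps^3$.

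The maps $F$ below have $d=m-1$ coordinates. They are indexed by the cells $j$ other than a reference cell $j_0$, and are \emph{listed in decreasing order of $j$}.

\medskip\noindent{\bf Small variance: $s\le L^{21}$.}
Extend the first and last cells, if necessary, so that the cells partition $[n]$. By (P1), a cell that was extended has $\p$-mass at most $\eps^3$. Choose $j_0$ to maximize $h_j/e_j$. Since $\sum_jh_j\ge1-2\eps$, we have $e_{j_0}\le3\eps h_{j_0}$, and so $h_{j_0}\ge1/(3m)$. Define
\begin{equation}\label{eq:small}
F_j(p)=\sgn(j-j_0)\,\p_p(I_j)/\p_p(I_{j_0}).
\end{equation}

\begin{lemma}\label{lem:small}
The map (\ref{eq:small}) is totally positive. For some $K=L^{O(1)}$, it is $K$-regular at every $p\in\Omega_n\cap[\eta/2,1-\eta/2]^n$ with $\p_p(T)\ge1/2$.
\end{lemma}

Let $B_j$ have center $\sgn(j-j_0)h_j/h_{j_0}$ and half-length $(2e_j+6\eps h_j)/h_{j_0}$. Every PBD that respects the error bars is mapped into $B$, so condition (c) of Theorem~\ref{thm:box} holds. Let $p^\circ$ be a sorted $0/1$ vector whose sum lies in $I_{j_0}$, and let $B_\circ$ be the smallest box containing $B$ and $[-\eps,\eps]^d$. Then (b) holds. An extended cell has $h_j\le3\eps$, so it is not $I_{j_0}$, and its $\p_p$-mass is $O(m\eps)$ whenever $F(p)\in B_\circ^{2\eta}$. For such $p$ we get $\p_p(T)\ge1/2$, and Lemma~\ref{lem:small} gives (a).

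Let $q$ be the output of Theorem~\ref{thm:box}, let $\q=\p_q$, and put $x=\p(I_{j_0})/\q(I_{j_0})$. Since $F(q)\in B^{2\eta}$, we have $\sum_j|x\q(I_j)-\p(I_j)|=O(\eps)$. Both distributions have total mass one, so $x=1+O(\eps)$ and $\sum_j|\q(I_j)-\p(I_j)|=O(\eps)$. The extended cells have mass $O(\eps)$ under both distributions, so this also holds for the original cells. Lemma~\ref{lem:cells}(ii) completes this case.

\medskip\noindent{\bf Large variance: $s>L^{21}$.}
Here the window is not cut off by the ends of $[n]$, because $\min(\mu,n-\mu)\ge\sigma^2$. Among $O(L^{14})$ pairs of integers $(\nu,\lambda)$ on a grid, one satisfies $|\nu-\mu|\le L^{-7}\sigma$ and $|\lambda-\sigma^2|\le L^{-7}\sigma^2$. We run the procedure below, with a time limit, on every pair. Using (P4), we keep an output that minimizes $\sum_j|\q(I_j)-h_j|$ up to $\eps$. By Lemma~\ref{lem:cells}(ii), it suffices to analyze the good pair.

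Let $\Gamma$ be the law of $\nu-\lambda+\mathrm{Poisson}(\lambda)$. Call $q$ \emph{calibrated} if $\p_q$ has mean within $L^{-4}\sigma$ of $\nu$ and variance within $L^{-4}\sigma^2$ of $\lambda$. With $D=L^2$, define the sequence
\[U_q=\Gamma\cdot\sum_{i=1}^n\sum_{u=1}^D\frac{(-1)^{u-1}}u(q_iw)^u .\]
The double sum is a truncation of $\log\p_q$.

\begin{lemma}\label{lem:lin}
Let $p,q\in[0,1]^n$ and $f=U_q-U_p$.
\begin{enumerate}
\item[(i)] $|f(T)|\le\eps^3$ and $\|f\|_1\le2\sum_j|f(I_j)|+O(\eps^3)$.
\item[(ii)] The means of $\p_p$ and $\p_q$ differ by $O(s\sqrt L\|f\|_1+\eps^3)$. Their variances differ by $O(s^2L\|f\|_1+\eps^3)$.
\item[(iii)] If $p$ and $q$ are calibrated, then $\|\p_q-\p_p-f\|_1=O(L^{-2}\|f\|_1+\eps^3)$.
\end{enumerate}
\end{lemma}

For a distribution $G$ that gives every cell positive mass, put
\[\Lambda^G_j(f)=\sgn(j-j_0)\Big(f(I_j)-\frac{G(I_j)}{G(I_{j_0})}f(I_{j_0})\Big).\]

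\begin{lemma}\label{lem:large}
For every $j_0$, the map $F_j(p)=\Lambda^\Gamma_j(U_p)$ is totally positive, and its partial derivatives are at most $1$. For some $K=L^{O(1)}$, it is $K$-regular on all of $\Omega_n$.
\end{lemma}

We maintain a calibrated $q$ and a number $\delta\le L^{-6}$ with $\|\p_q-\p\|_1\le\delta$. Lemma~\ref{lem:bin} below, applied to $(\nu,\lambda)$, supplies a starting vector with $\delta=L^{-6}$. By Lemma~\ref{lem:lin}(iii), $\|U_{p^*}-U_q\|_1=O(\delta+\eps^3)$. By the same estimate, $U_{p^*}(I_j)$ differs from the computable number
\[U_q(I_j)+h_j-\p_q(I_j)\]
by at most $e'_j-\eps^2/2$, where $e'_j=e_j+C'\delta/L^2+\eps^2$ for a constant $C'$. Note that $\sum_je'_j=O(\eps+\delta/L)$.

Choose $j_0$ to minimize $e'_j/\Gamma(I_j)$ up to a factor of two, and take $F$ as in Lemma~\ref{lem:large}. We obtain a box $B$ that contains $F(p^*)$ with margin $\eps^2/2$. Its half-lengths are $e'_j+e'_{j_0}\Gamma(I_j)/\Gamma(I_{j_0})$, and by the choice of $j_0$ they sum to $O(\eps+\delta/L)$. The margin and the bound on the derivatives give condition (c), even after rounding the endpoints of $B$ to $O(L)$ bits. Conditions (a) and (b) hold with $p^\circ=0$ and $B_\circ$ the smallest box containing $B$ and $[-1,1]^d$.

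Theorem~\ref{thm:box} returns $q'$ such that $f=U_{q'}-U_{p^*}$ satisfies $\sum_j|\Lambda_j^\Gamma(f)|=O(\eps+\delta/L)$. Summing the definition of $\Lambda_j^\Gamma$ without its signs gives
\[\Gamma(T)\,|f(I_{j_0})|/\Gamma(I_{j_0})\le|f(T)|+\textstyle\sum_j|\Lambda_j^\Gamma(f)|.\]
Hence $\sum_j|f(I_j)|=O(\eps+\delta/L)$, and Lemma~\ref{lem:lin}(i) gives the same bound for $\|f\|_1$. By part (ii), $q'$ is calibrated. By part (iii), $\|\p_{q'}-\p\|_1=O(\eps+\delta/L)$. This is at most $\delta/2$ unless $\delta=O(\eps)$, so $O(L)$ rounds suffice.
\end{proof}

It remains to supply the binomial approximation, which also handles $s>1/\eps$.

\begin{lemma}\label{lem:bin}
Let $\p$ be an $n$-PBD, and let $\alpha\ge1/\sigma$ be below a small constant. Given $\mu$ to within $\alpha\sigma$ and $\sigma^2$ to within $\alpha\sigma^2$, we can compute in $O(1)$ operations an $n$-PBD with mean $\mu+O(\alpha\sigma)$, variance $(1+O(\alpha))\sigma^2$, and distance $O(\alpha)$ from $\p$. The same can be done in time $\polylog(1/\alpha)$ from approximate quartiles and estimates of $\p([a])$ and $\p([a'])$ to within $\alpha$.
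\end{lemma}

\begin{proof}
Let $\nu,\lambda$ be the estimates. Put $x=\nu/n\in(0,1)$ and $k=\min\{n,\lfloor\lambda/(x(1-x))\rfloor\}$, and output $\lfloor(n-k)x\rfloor+\mathrm{Bin}(k,x)$. Its mean is within $1$ of $\nu$, and its variance is within $1$ of $\min\{\lambda,nx(1-x)\}$. Moreover $nx(1-x)\ge\mu(1-\mu/n)-\alpha\sigma\ge\sigma^2-\alpha\sigma$. Now apply (P3) to both distributions.

For the last claim, invert the normal distribution function. By (P3), this gives $(a-\mu)/\sigma$ and $(a'-\mu)/\sigma$ to within $O(\alpha)$. These two numbers are bounded and differ by $\Omega(1)$, so they determine $\mu$ and $\sigma$ to within $O(\alpha\sigma)$.
\end{proof}

We can now state the learner. Here and below it suffices to obtain error $O(\eps)$ in place of $\eps$.

\medskip\noindent
\fbox{\parbox{0.97\linewidth}{
{\bf Algorithm} {\tt Learn-By-Sweeping}\\
Input: $n$, $\eps$, and samples from an $n$-PBD $\p$.\\
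Output: an $n$-PBD within distance $O(\eps)$ of $\p$, with probability at least $9/10$.
\begin{enumerate}
\item Let $a,a'$ be the empirical quartiles of $O(1)$ samples, and let $s=a'-a+1$.
\item If $s>1/\eps$, estimate $\p([a])$ and $\p([a'])$ from $O(1/\eps^2)$ samples, and return the PBD of Lemma~\ref{lem:bin}.
\item Otherwise draw $N=\Theta(\eps^{-2}\sqrt L\log L)$ samples, and let $h_j$ be the fraction that lie in $I_j$.
\item Set $e_j=C\big(\sqrt{h_j\log L/N}+\log L/N\big)$, and return the PBD of Theorem~\ref{thm:hist}.
\end{enumerate}}}
\medskip

\begin{proof}[{\bf Proof of Theorem~\ref{thm:learn}}]
An interval of length $s$ meets $O(\sqrt L)$ cells. By (P1), the mass at distance at least $ks$ from $a$ is $O(e^{-\Omega(k)})$. Grouping cells by their distance from $a$ and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:sqrt}
\textstyle\sum_j\sqrt{\p(I_j)}=O(L^{1/4}).
\end{equation}

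(i) Step 1 finds approximate quartiles with probability $0.99$, and Step 2 is correct with probability $0.99$ by Lemma~\ref{lem:bin}. In Step 3, Bernstein's inequality and a union bound show that, with probability $0.99$, every cell has $|h_j-\p(I_j)|\le e_j$ and $h_j\le2\p(I_j)+O(\log L/N)$. By (\ref{eq:sqrt}),
\[\textstyle\sum_je_j=O\big(L^{1/4}\sqrt{\log L/N}+L\log L/N\big)\le\eps .\]
So Theorem~\ref{thm:hist} applies. A sample is assigned to its cell in $O(1)$ operations, and only the counts are stored.

(ii) Let $\p$ be a PBD nearest to $\mathbf D$. We may assume that $\opt$ is below a small constant, since otherwise any output will do. Step 1 then still finds approximate quartiles of $\p$.

Fix a small constant $c>0$ and a large constant $k_0$. For each $k_0\le k\le\lceil\log_2(1/\eps)\rceil$, we work at accuracy $\eps_k=2^{-k}$. We use the cells for that accuracy and the first $N_k=\Theta(4^k\sqrt k)$ samples after Step 1. All counts are collected in one pass, in time $O(\sum_kN_k)=O(N)$.

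Couple the samples with samples from $\p$, so that each pair differs independently with probability $\opt$. By (\ref{eq:sqrt}), the histogram of the latter samples has expected $\ell_1$ error $O(k^{1/4}/\sqrt{N_k})$. McDiarmid's inequality, applied to this error and to the number of differing pairs, gives
\begin{equation}\label{eq:robust}
\textstyle\sum_j|h_j-\p(I_j)|\le2\,\opt+c\eps_k/4,
\end{equation}
except with probability $O(\exp(-\Omega(c^2\eps_k^2N_k)))$. The same bound holds for the errors in the estimates of $\p([a])$ and $\p([a'])$. If the constant in $N_k$ is large, these probabilities sum over $k$ to at most $0.01$.

If $s>1/\eps_k$, scale $k$ returns the PBD of Lemma~\ref{lem:bin}, which is within $O(\opt+\eps_k)$ of $\p$. Otherwise it tries all error bars
\[e_j=(1+u_j)\eps_k/(2m),\qquad u_j\in\Z_{\ge0},\quad\textstyle\sum_ju_j\le cm .\]
Since $m=O(k)$, there are $\binom{m+\lfloor cm\rfloor}m\le1/\eps_k$ choices when $c$ is small. For each, it runs the algorithm of Theorem~\ref{thm:hist} with a time limit. Using (P4), it returns the first resulting $n$-PBD $\q$, if any, with $\sum_j|\q(I_j)-h_j|\le C''\eps_k$, where $C''$ is a large constant.

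By (\ref{eq:robust}) and Lemma~\ref{lem:cells}(ii), a returned PBD is within $O(\opt+\eps_k)$ of $\p$. If $\opt\le c\eps_k/8$, then (\ref{eq:robust}) shows that one choice of error bars is valid, so a PBD is returned. We output the PBD from the largest successful $k$, whose error is therefore $O(\opt+\eps)$. The search takes time $\polylog(1/\eps)/\eps=O(N)$ and reuses $\polylog(1/\eps)$ words.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:oracle}}]
Binary search finds consecutive integers at which the answers of the oracle cross $1/4$, and likewise $3/4$. This gives approximate quartiles. If $s>1/\eps$, apply Lemma~\ref{lem:bin}. Otherwise query the $m+1=O(L)$ cell boundaries. This gives error bars of total length $O(c\eps)$, and Theorem~\ref{thm:hist} applies.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

We have shown that the nonconvex step in properly learning PBDs can be done in time polynomial in the number of bits of accuracy. We have not optimized the exponent, and our proof gives a large one.

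Two questions remain. Our polylogarithmic fitting time requires a factor of $\log\log(1/\eps)$ more samples than the optimum, because all error bars must hold at once. Theorem~\ref{thm:learn}(ii) removes this factor by a search that is sublinear in the sample size but not polylogarithmic. Can both guarantees be achieved together? Second, which other families of sums of independent variables admit fitting in polylogarithmic time? Our method relies on the linear order of the parameters.

\begin{thebibliography}{ABDR23}\small
\bibitem[ABDR23]{ABDR23} J.~Acevedo, G.~Blekherman, S.~Debus and C.~Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512.
\bibitem[Arn86]{Arn86} V.~I. Arnold. Hyperbolic polynomials and Vandermonde mappings. \emph{Funct. Anal. Appl.} 20, 1986.
\bibitem[CGS11]{CGS11} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
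\bibitem[Che66]{Che66} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem[Cla95]{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem[DDS15]{DDS15} C.~Daskalakis, I.~Diakonikolas and R.~A. Servedio. Learning Poisson binomial distributions. \emph{Algorithmica} 72, 2015. arXiv:1107.2702.
\bibitem[DKS16a]{DKS16a} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. \emph{COLT} 2016. arXiv:1505.00662.
\bibitem[DKS16b]{DKS16b} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Properly learning Poisson binomial distributions in almost polynomial time. \emph{COLT} 2016. arXiv:1511.04066.
\bibitem[Giv87]{Giv87} A.~B. Givental. Moments of random variables and the equivariant Morse lemma. \emph{Russian Math. Surveys} 42, 1987.
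\bibitem[GN65]{GN65} D.~Gale and H.~Nikaid\^o. The Jacobian matrix and global univalence of mappings. \emph{Math. Ann.} 159:81--93, 1965.
\bibitem[GV85]{GV85} I.~Gessel and G.~Viennot. Binomial determinants, paths, and hook length formulae. \emph{Adv. Math.} 58, 1985.
\bibitem[KM59]{KM59} S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9, 1959.
\bibitem[Kos89]{Kos89} V.~P. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. \emph{Proc. Roy. Soc. Edinburgh A} 112, 1989.
\bibitem[KS66]{KS66} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems}. Interscience, 1966.
\bibitem[LS24]{LS24} A.~Lien and R.~Schabert. Shellable slices of hyperbolic polynomials and the degree principle. arXiv:2402.05702.
\bibitem[MR73]{MR73} J.~Mor\'e and W.~Rheinboldt. On P- and S-functions and related classes of $n$-dimensional nonlinear mappings. \emph{Linear Algebra Appl.} 6, 1973.
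\bibitem[Rie12]{Rie12} C.~Riener. On the degree and half-degree principle for symmetric polynomials. \emph{J. Pure Appl. Algebra} 216, 2012.
\bibitem[Roo99]{Roo99} B.~Roos. Asymptotics and sharp bounds in the Poisson approximation to the Poisson-binomial distribution. \emph{Bernoulli} 5, 1999.
\bibitem[TT19]{TT19} W.~Tang and F.~Tang. The Poisson binomial distribution: old \& new. arXiv:1908.10024.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:struct}}\label{app:struct}

\subsection{Proof of Lemma~\ref{lem:prec}.}
We follow the motion in steps. Assume inductively that the current point $p$ satisfies the conditions up to $\eta/2$. By (a), $F$ is $K$-regular at $p$.

\medskip\noindent{\bf One step.}
Let $\gamma_l$ be the smaller of the two marked gaps next to block $l$, and let $\rho=1/(20K^2)$. Displace block $l$ by $\rho\gamma_ly_l$, where $y\in\C^r$ and $\|y\|_\infty\le1$. Since $\gamma_l\le\min(p_i,1-p_i)$ on block $l$, the new point lies in the polydisc of regularity. The difference between coordinates of two distinct blocks changes by a relative amount of at most $2\rho$.

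Each minor of $A$ is a sum of terms (\ref{eq:tp}), with one column from each of its blocks. At $y=0$, each term is at least $2^{-K}(\eta/2)^{d^2}$. Its relative change is at most $1.1(1+2\rho)^{d^2/2}-1<1/4$. Hence every minor of $A$ changes by a relative amount of at most $1/4$. In particular, the directions of motion listed in Section~\ref{sec:struct} are valid for all real $y$ in this range.

In the variables $y$, the motion is an equation $\dot y=v(y)$. Rescale time so that $1/2\le\|v(0)\|_\infty\le1$. Then $v$ is analytic and bounded by $5/4$ on the unit polydisc, and it can be evaluated to $b$ bits in time $\poly(K,g,b)$. So the solution with $y(0)=0$ is analytic for $|t|\le1/4$ and is bounded there by $5/16$. A \emph{full step} follows it until $t=1/8$.

To compute $y(t)$ to $b$ bits on $[0,1/8]$, it suffices to know $O(b)$ Taylor coefficients. If $y_{\le k}$ is the Taylor polynomial of degree $k$, the next coefficient is the coefficient of $t^k$ in $v(y_{\le k}(t))$, divided by $k+1$. By Cauchy's estimates, $\|y_{\le k}(t)\|_\infty\le5/16$ for $|t|\le1/8$. So a discrete Fourier transform on $|t|=1/16$ recovers that coefficient, with an error that decays exponentially in the number of points. Earlier errors are amplified by $2^{O(k)}$ at this stage. Thus $O(b^2)$ points and bits of working precision suffice.

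\medskip\noindent{\bf The number of steps.}
In a full step, the block with the largest $|v_l(0)|$ reaches $|y_l|\ge3/64$. Its neighbors move in the opposite direction or not at all. So one marked gap changes by a relative amount of at least $3\rho/64$. Between two events, each marked gap is monotone and stays in $[\eta/2,1]$. There are therefore $O(d\log(1/\eta)/\rho)$ full steps between events. The proof of Lemma~\ref{lem:events} uses only the update rules, so it also bounds the number of events here. We take at most one partial step per event, and so the total number of steps is at most some $M=\poly(K,g)$.

\medskip\noindent{\bf Events and rounding.}
Let $\kappa=\rho\eta/(1000M)$. The \emph{slack} of a possible event is the signed distance that its gap or its coordinate of $F$ still has to travel. Before each step, compute all slacks to within $\kappa$, and declare an event if its computed slack is at most $3\kappa$. If none is declared, note that the least slack is decreasing and $2^{\poly(K)}$-Lipschitz on $[0,1/8]$. If its computed value at $t=1/8$ is nonnegative, take a full step. Otherwise use bisection to stop at a time when it lies in $[-\kappa,\kappa]$.

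Round the displacements towards zero, to $\poly(K,g)$ bits, changing each gap and each coordinate of $F$ by at most $\kappa$. This preserves the monotonicity of the marked gaps and at least half the progress of a full step. After a partial step, an event is declared. Each step or event adds at most $4\kappa$ to the error in any condition, so the total error stays below $\eta/2$. \qed

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:cells}.}
(i) The case $W=1$ is trivial, so let $W>1$. Then $W\theta_0\le1/C$. Comparing $f$ with its average on each cell gives
\[\sum_{t\in T}|f(t)|\le\sum_j|f(I_j)|+W\sum_{t\in T}|(wf)(t)|.\]
Fix a Schwartz function $\phi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\psi(t)=\theta_0\phi(\theta_0t)$ for $t\in\Z$. Then $\|w\psi\|_1\le\theta_0\int|\phi'|$. By Poisson summation and the hypothesis on $\widehat f$, we have $\|f-\psi f\|_\infty\le\eps^{50}$. So the last term of the display is at most
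\[O(1/C)\|f\|_1+2W|T|\eps^{50}\le\|f\|_1/2+\eps^3/2 .\]
Add $\sum_{t\notin T}|f(t)|$ to both sides and rearrange.

(ii) Let $x=\sum_j|\p(I_j)-\q(I_j)|$. We may assume that $x\le1/20$. Then $\q(T)\ge1-x-\eps^3$, so it suffices to check the hypothesis of (i) for $f=\p-\q$ when $W>1$. Let $\sigma'$ be the standard deviation of $\q$. Consider the cells that contain a point within $2\sigma'$ of the mean of $\q$. By Chebyshev's inequality, their $\p$-mass is at least $3/4-2x-\eps^3\ge1/2$. By (P2), their total length is $\Omega(s)$. It is also at most $4\sigma'+2W+1$, so $\sigma'=\Omega(s)$. The hypothesis now follows from (P2), for large $C$. \qed

\subsection{Proof of Lemma~\ref{lem:small}.}
We begin with an identity that is used again below. Let $J$ be a set of $r$ cells other than $j_0$, listed in \emph{increasing} order. Then
\begin{equation}\label{eq:border}
\det\big[\Lambda^G_j(f_l)\big]_{j\in J,\,1\le l\le r}
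=\frac1{G(I_{j_0})}\sum_{t_0<\dots<t_r}\det\big[G(t_k),f_1(t_k),\dots,f_r(t_k)\big]_{k=0}^r,
\end{equation}
where the sum takes one point from each cell of $J\cup\{j_0\}$. Indeed, by multilinearity the sum is the determinant with rows $(G(I_j),f_1(I_j),\dots,f_r(I_j))$. Move row $j_0$ to the top, which contributes $\prod_{j\in J}\sgn(j-j_0)$, and use it to clear the first column. Listing $J$ in decreasing order multiplies (\ref{eq:border}) by $(-1)^{\binom r2}$.

\medskip\noindent{\bf Total positivity.}
With $G=\p_p$, we have $\partial_iF_j=\Lambda_j^G(\partial_iG)/G(I_{j_0})$. Let $x_l=p_{i_l}$ be the parameters in the chosen columns, and let $\mathbf R$ be the PBD of the other $n-r$ parameters. The sequences $G,\partial_{i_1}G,\dots,\partial_{i_r}G$ are $\mathbf R$ times
\[\prod_k(1+x_kw)\qquad\text{and}\qquad w\prod_{k\ne l}(1+x_kw)\quad(1\le l\le r).\]
In the basis $1,w,\dots,w^r$, the determinant of these polynomials reduces to the standard determinant of elementary symmetric functions with one variable omitted, which equals $(-1)^{\binom r2}\Delta(x)$. The change to powers of $z=1+w$ has determinant one. So (\ref{eq:tp}) holds with
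\[S(p)=G(I_{j_0})^{-r-1}\sum_{t_0<\dots<t_r}\det[\mathbf R(t_k-l)]_{k,l=0}^r .\]
Consider $r+1$ independent walks, started at $0,\dots,r$, whose steps are Bernoulli variables with the parameters of $\mathbf R$. By the formula for nonintersecting paths \cite{KM59,GV85}, the last determinant is the probability that they never meet and end at $t_0,\dots,t_r$. This probability is positive: let walk $k$ succeed exactly at the $t_k-k$ largest parameters. These sets are nested, since $0\le t_0\le t_1-1\le\dots\le t_r-r\le n-r$, and so the walks do not meet.

\medskip\noindent{\bf Lower bound.}
Suppose that $\p_p(T)\ge1/2$. By (P2) and Chebyshev's inequality, $\p_p$ has variance $V=L^{O(1)}$ and mean within $L^{O(1)}$ of $a$. Put $\beta_i=\min(p_i,1-p_i)$, so that $\sum_i\beta_i\le2V$. Call an outcome of trial $i$ \emph{rare} if it is a success and $p_i\le1/2$, or a failure and $p_i>1/2$. The number $k^*$ of parameters above $1/2$ is within $2V$ of the mean.

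Choose all $t_k$ in $T$. Each walk constructed above then has $L^{O(1)}$ rare outcomes, so its probability is at least $e^{-4V}(\eta/2)^{L^{O(1)}}$. Hence the sum in $S(p)$ is at least $2^{-L^{O(1)}}$. The case $r=0$ gives the same bound for $G(I_{j_0})$.

\medskip\noindent{\bf Variation.}
Both quantities are probabilities $\Pr_p[E]$ of events determined by at most $m$ independent copies of the trials. They are polynomials in $p$, and we write $\Pr_z[E]$ for their values at complex $z$. On the polydisc, the weight of a rare outcome changes by a relative amount of at most $1/K$, and that of the other outcome by at most $2\beta_i/K$. Let $X$ be the number of rare outcomes, so that $\E[e^X]\le e^{4mV}$. By Jensen's inequality,
\[\Big|\frac{\Pr_z[E]}{\Pr_p[E]}-1\Big|\le\E\big[e^{(X+4mV)/K}\,\big|\,E\big]-1\le\Big(\frac{e^{8mV}}{\Pr_p[E]}\Big)^{1/K}-1 .\]
This is at most $1/(100m)$ when $K$ is a large power of $L$. Thus $|S(z)/S(p)-1|\le1/10$.

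\medskip\noindent{\bf Evaluation.}
For $z$ in the polydisc and $1/2\le|\zeta|\le2$, bounding each factor gives $|\zeta^{-k^*}\widehat\p_z(\zeta)|\le e^{O(V)}$. So the coefficients of $\p_z$, and likewise those of $\partial_i\p_z$, are at most $e^{O(V+1)}2^{-|t-k^*|}$. A discrete Fourier transform of length $\poly(L,b)$ therefore gives all their cell sums to $b$ bits. Its input values are computed by repeated squaring. Finally, the denominator of $F$ has modulus at least $2^{-L^{O(1)}}$ on the polydisc. This gives the required bounds and algorithms for $F$ and its derivatives. \qed

\subsection{Proof of Lemma~\ref{lem:lin}.}
Let $z=e^{x+i\theta}$, with $|x|\le\sqrt L/s$ and $|\theta|\le\pi$. Then
\[|z^{-\nu}\widehat\Gamma(z)|=\exp\big(\lambda(e^x\cos\theta-1-x)\big)\le\exp\big(O(L)-\Omega(s^2\theta^2)\big).\]
The double sum in $U_q$ has modulus at most $nD$ for $|\theta|\le1/2$, and at most $nD3^D$ otherwise. Since $D$ is much smaller than $s^2$, we obtain
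\begin{equation}\label{eq:decay}
|z^{-\nu}\widehat f(z)|\le\exp\big(O(L)-\Omega(s^2\theta^2)\big),
\end{equation}
with constants independent of $C$. By Cauchy's estimates, $|f(t)|\le\exp(O(L)-|t-\nu|\sqrt L/s)$. For large $C$, this gives
\begin{equation}\label{eq:tail}
\textstyle\sum_{t\notin T}(1+(t-\nu)^2)|f(t)|\le\eps^3 .
\end{equation}

(i) The first claim follows from (\ref{eq:tail}) and $\widehat f(1)=0$. The second follows from Lemma~\ref{lem:cells}(i), whose hypothesis is given by (\ref{eq:decay}) with $x=0$.

(ii) As $x\to0$, we have $e^{-\nu x}\widehat\Gamma(e^x)=1+O(x^2)$. At $z=e^x$, the double sum in $U_q$ agrees to second order with the cumulant generating function of $\p_q$. Hence $\sum_t(t-\nu)f(t)$ is the difference of the means, and $\sum_t(t-\nu)^2f(t)$ is the difference of the variances. Now use (\ref{eq:tail}) and the bound $|t-\nu|=O(s\sqrt L)$ on $T$.

(iii) Let $z=e^{i\theta}$ with $|\theta|\le\theta_0$. The third derivative of $\log(1-q_i+q_ie^{i\theta})$ in $\theta$ is $O(q_i(1-q_i))$. So, for calibrated $q$,
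\[\ell_q:=\log(\widehat\p_q/\widehat\Gamma)=O\big(L^{-4}s\theta_0+L^{-4}s^2\theta_0^2+s^2\theta_0^3\big)=O(L^{-3}).\]
It follows that
\[\widehat\p_q-\widehat\p_p=\widehat\Gamma\,(\ell_q-\ell_p)(1+O(L^{-3}))=\widehat f\,(1+O(L^{-3}))+O(n\theta_0^D).\]
For $\theta_0\le|\theta|\le\pi$, all three transforms are at most $\eps^{50}$ in modulus, by (P2) and (\ref{eq:decay}). By Fourier inversion, every entry of $\p_q-\p_p-f$ is $O(\theta_0L^{-3}\|f\|_1+\eps^{50})$. Sum over $T$, using $|T|\theta_0=O(L)$. The sum outside $T$ is $O(\eps^3)$, by (P1) and (\ref{eq:tail}). \qed

\subsection{Proof of Lemma~\ref{lem:large}.}
Put $\xi=(t-\nu)/\sqrt\lambda$. On $T$ we have $|\xi|\le D$ and, by Stirling's formula, $\Gamma(t)\ge2^{-L^{O(1)}}$. Also $m\le D$ and $\lambda\ge D^{20}$. For $t\in T$,
\[(\Gamma w^u)(t)=\Gamma(t)\lambda^{-u/2}H_u(\xi),\]
where the $H_u$ are the rescaled monic Charlier polynomials:
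\[H_0=1,\qquad H_{u+1}=(\xi-u/\sqrt\lambda)H_u-uH_{u-1}.\]
The roots of $H_u$ are the eigenvalues of the symmetric tridiagonal matrix of this recurrence. For $u\le D$, they therefore lie in $[-3D,3D]$.

Apply (\ref{eq:border}) with $G=\Gamma$ and $f_l=\partial_{i_l}U_p$. We allow the parameters $x_l=p_{i_l}$ to be complex, with $|x_l|\le2$. The term for $t_0<\dots<t_r$ is $\prod_k\Gamma(t_k)$ times the determinant whose first column is all ones and whose other entries are
\[\sum_{u=1}^D\lambda^{-u/2}H_u(\xi_k)(-x_l)^{u-1}.\]
Take successive divided differences of the rows, at the nodes $\xi_0,\dots,\xi_r$. This extracts the factor $\Delta(\xi_0,\dots,\xi_r)$ and turns the first column into a unit vector. Then take divided differences of the other columns, at the nodes $-x_1,\dots,-x_r$. This extracts $(-1)^{\binom r2}\Delta(x)$. What remains is the determinant of the matrix
\[Y_{kl}=\sum_{u=\max(k,l)}^D\lambda^{-u/2}M_{ku}N_{ul}\qquad(1\le k,l\le r).\]
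Here $M_{ku}$ is a divided difference of $H_u$ of order $k$, and $N_{ul}$ is a divided difference of the monomial of degree $u-1$, of order $l-1$. We have $M_{kk}=N_{ll}=1$, and
\[|M_{ku}|\le\binom uk(4D)^{u-k}\le(4D^2)^{u-k},\qquad|N_{ul}|\le\binom{u-1}{l-1}2^{u-l}\le(2D)^{u-l}.\]
The first bound follows from the mean value theorem for divided differences and the location of the roots. The second holds because $N_{ul}$ is a complete symmetric polynomial of degree $u-l$ in $l$ nodes.

So term $u$ of $\lambda^{(k+l)/4}Y_{kl}$ has modulus at most $(4D^{-3})^{2u-k-l}$. This rescaled matrix is thus the identity plus entries of size $O(D^{-3})$, and its determinant is $1+O(1/D)$. After reversing the order of the rows, (\ref{eq:tp}) holds with
\[S=\big(1+O(1/D)\big)\,\frac{\lambda^{-r(r+1)/4}}{\Gamma(I_{j_0})}\sum_{t_0<\dots<t_r}\Delta(\xi_0,\dots,\xi_r)\prod_{k=0}^r\Gamma(t_k).\]
Only the first factor depends on the parameters. The rest is at least $2^{-L^{O(1)}}$, since the nodes are at least $\lambda^{-1/2}$ apart. This proves total positivity and both conditions on $S$.

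The case $r=1$ bounds the partial derivatives by $O(D/\sqrt\lambda)\le1$, and $F(0)=0$ then gives $|F_j|\le2n$. Finally, $F_j$ is a linear combination of the first $D$ power sums of the parameters. Its coefficients are obtained from masses of intervals under $\Gamma$, which are computable by (P4). \qed

\end{document}
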